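# Coherence limits for minimum-entropy causal inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-entropy (ME) causal inference represents Granger causality by a filter that is stable only if a diagonal block of the vector autoregressive (VAR) model has a stable inverse. This work asks how coherent two time series must be before this condition can fail, and how much causality a stable filter can then miss. Let $\gamma$ be the peak coherence and $q$ the smaller of the two dimensions. For a VAR($p$) model, the ME filter is stable whenever $\gamma<\sin\frac{\pi}{4pq+2}$, and this constant is optimal for all $p$ and $q$. Without a restriction on the order, failure occurs at every positive coherence, and the largest possible instability is given exactly by the modulus of the Grötzsch ring. For a scalar target, the largest amount of Granger causality missed by stable filters has the exact order $\gamma^2e^{-\pi^2/(2\gamma)}$ as $\gamma\to0$. As $\gamma\to1$ it equals $\ln\kappa-2\ln\ln\kappa-2+o(1)$, where $\kappa=1/(1-\gamma^2)$.

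## 1 Introduction

Directed interactions between time series, such as recordings from different brain regions, are commonly quantified by the Granger causality measure (GCM) and its conditional version (cGCM) [1, 2]. Undirected dependence is commonly quantified by coherence, which can be read from the power spectral density (PSD) without any spectral factorization.

Ning and Rathi [3] and Ning [4] expressed GCM and cGCM through ME estimation. A filtered version of the past of one series is subtracted from the other to minimize the entropy rate, and the PSD of the residual provides a frequency-domain causality measure. The optimal filter contains the inverse of a diagonal block of the VAR model. This inverse can be unstable in a stable model, because one subsystem may be stabilized by feedback from the other. Its stability is a standing assumption in [4]. That paper reports that the assumption usually held in experiments, and conjectures that stable filters fall short of the GCM otherwise.

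This work addresses a question that does not appear to have been raised: *how much coherence is needed for the ME filter to fail, and how large can the failure be at a given coherence?* The answer has three parts.

1. At finite order there is an exact coherence threshold (Propositions 1 and 5). It equals $1/2$ for a VAR(1) model in which one of the two series is scalar, whatever the size of the network.
2. At arbitrary order there is no threshold, but the unstable zeros obey an exact bound (Propositions 2 and 5).
3. The causality missed by stable filters is exponentially small in $1/\gamma$. For scalar targets its worst case is determined at both ends of the coherence range (Propositions 3 and 6).

The closest earlier bounds are the information inequalities for feedback loops [5, 6]. In the present setting they give estimates of order $\gamma^2$, which are recalled in Section 2.3. The recent work [7] relates lag-zero correlation to the size of single-lag Granger causality, which is a different question.

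Several tools are taken from robust control. The reciprocal norm of the projection in Section 3.1 is the generalized stability margin [8, 9]. Its connection with the sum of the magnitudes of the two sensitivity functions appears in [9, 10]. Conformal mapping of sensitivity constraints is the method of [11]. The auxiliary Proposition 7 is essentially the order-zero case of Vinnicombe's model-reduction bound in the $\nu$-gap metric [9], and a direct proof is included.

Section 2 provides the background and Section 3 derives the bounds. Section 4 constructs three families of models, which Section 5 uses to establish sharpness. Sections 6 and 7 contain the discussion and conclusions, and the Appendix contains two auxiliary arguments.

## 2 On ME estimation, coherence and information bounds

### 2.1 Notations

Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. An integral without limits is the average over $\zeta=e^{i\theta}\in\mathbb T$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\|f\|_2^2=\int\operatorname{tr}ff^*$. The Hardy space is $H^2$, and $[f]_+$ is the orthogonal projection of $f$ onto $\zeta H^2$.

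Let $L$ be the lag operator. A filter $M(L)$ is *stable* if $M(\zeta)$ has real Taylor coefficients and is analytic near $\overline{\mathbb D}$. It is *stably invertible* if, in addition, $\det M$ has no zero in $\overline{\mathbb D}$. Its *degree* is the rank of the block Hankel matrix $[M_{i+j+1}]_{i,j\ge0}$ of its coefficients.

### 2.2 VAR representations and the ME filter

Let $\mathbf u=(\mathbf x;\mathbf y)$ be a zero-mean stationary Gaussian process with components of dimensions $n_x$ and $n_y$, and put $q=\min(n_x,n_y)$. Assume that $G(L)\mathbf u=\boldsymbol\epsilon$, where $G$ is stably invertible, $G(0)=I$, and $\boldsymbol\epsilon$ is white with covariance $\Omega>0$.

Write $\Omega=\Lambda\Lambda^T$ with $\Lambda$ block lower triangular, and define
$$
V=\Lambda^{-1}G=[V_x,\ V_y]=\begin{bmatrix}a&-b\\ V_{yx}&V_{yy}\end{bmatrix},\qquad W=V^{-1}=\begin{bmatrix}W_x\\ W_y\end{bmatrix}.
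$$
The PSD is $S=WW^*$, with blocks $S_x,S_{xy},S_{yx},S_y$. Moreover,
$$
a=\Lambda_{xx}^{-1}G_{xx},\qquad b(0)=0,\qquad aW_x-bW_y=[I,\ 0]. \tag{1}
$$

Up to an additive constant, twice the entropy rate of $\mathbf x$ is $\int\ln\det S_x$. The GCM is
$$
\mathcal F_{\mathbf y\to\mathbf x}=\int\ln\det S_x-\ln\det\Omega_{xx}.
$$
If $G_{xx}$ is stably invertible, the ME filter $F=a^{-1}b$ minimizes the entropy rate of $\mathbf x-F(L)\mathbf y$ among stable filters with $F(0)=0$ [3]. Conversely, if $a^{-1}b$ is stable, then so is $a^{-1}=W_{xx}-a^{-1}bW_{yx}$. The ME residual has PSD $(a^*a)^{-1}$, so the frequency-domain measure of [3, 4] is
$$
\mathrm f^{\rm Ent}_{\mathbf y\to\mathbf x}=\ln\det S_x+\ln\det a^*a .
$$

Two quantities describe a failure of stable invertibility. Let $\lambda_j$ be the zeros of $\det G_{xx}$ in $\mathbb D$, counted with multiplicity. The *instability rate* and the *causality gap* are
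$$
\eta=\sum_j\ln\frac1{|\lambda_j|},\qquad \Delta=\inf_F\int\ln\det S_{\mathbf x-F(L)\mathbf y}-\ln\det\Omega_{xx},
$$
where $F$ ranges over stable filters with $F(0)=0$. Thus the ME-based GCM obtainable with stable filters is $\mathcal F_{\mathbf y\to\mathbf x}-\Delta$. The gap is nonnegative, because $F(L)\mathbf y$ and the past of the residual are functions of the joint past.

### 2.3 On coherence and information bounds

The coherence at frequency $\theta$ is $\gamma(\theta)=\|S_x^{-1/2}S_{xy}S_y^{-1/2}\|$. For scalar series it is the square root of the magnitude-squared coherence. Throughout, $\gamma\in(0,1)$ denotes $\max_\theta\gamma(\theta)$ or any upper bound for it. Define $\alpha\in(0,\pi/2)$, $\mu$ and $\kappa$ by
$$
\gamma=\sin\alpha=\tanh\mu,\qquad \kappa=\frac1{1-\gamma^2}=\sec^2\alpha=\cosh^2\mu .
$$

Since $V_x^*V_x=(S_x-S_{xy}S_y^{-1}S_{yx})^{-1}$, the spectral measure of linear dependence is
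$$
\mathrm f_{\mathbf x,\mathbf y}=\ln\frac{\det S_x\det S_y}{\det S}=\ln\det S_x+\ln\det V_x^*V_x\le q\ln\kappa .
$$
The inequality $a^*a\le V_x^*V_x$ and Jensen's formula give $\mathcal F_{\mathbf y\to\mathbf x}+2\eta\le\int\mathrm f_{\mathbf x,\mathbf y}$. This is a linear Gaussian form of the inequalities in [5, 6]. Together with $\Delta\le\mathcal F_{\mathbf y\to\mathbf x}$, it yields
$$
\eta\le\tfrac q2\ln\kappa,\qquad \Delta\le q\ln\kappa . \tag{2}
$$

## 3 Coherence limits for ME causal inference

### 3.1 A projection that encodes the coherence

The matrix $P(\zeta)=V_xW_x$ is the oblique projection onto $\mathcal R(\zeta)=\operatorname{ran}V_x(\zeta)$ along $\mathcal N(\zeta)=\operatorname{ran}V_y(\zeta)$. By (1), $\mathcal N(0)=0\oplus\mathbb C^{n_y}$. Hence $\det G_{xx}(\lambda)=0$ exactly when $\mathcal R(\lambda)\cap\mathcal N(0)\ne\{0\}$.

On $\mathbb T$, the nonzero eigenvalues of $P^*P$ are those of $V_x^*V_xS_x$, so $\|P\|^2=1/(1-\gamma(\theta)^2)$. The same holds for $I-P=V_yW_y$. By the maximum principle,
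$$
\|P(\zeta)\|\le\sec\alpha,\qquad \|I-P(\zeta)\|\le\sec\alpha\qquad(\zeta\in\overline{\mathbb D}). \tag{3}
$$
For $v\in\mathcal R(\zeta)$ and $w\in\mathcal N(\zeta)$, this gives $|v|\le\sec\alpha\,|v+tw|$ for every $t\in\mathbb C$. Therefore
$$
|\langle v,w\rangle|\le\sin\alpha\,|v||w|. \tag{4}
$$

Applying stably invertible filters $M_x$ and $M_y$ separately to $\mathbf x$ and $\mathbf y$ replaces $V$ by $V\operatorname{diag}(M_x,M_y)^{-1}$. This *separate filtering* preserves $P$, the coherence, the zeros $\lambda_j$ and the ratio $\det a^*a/\det V_x^*V_x$. It also preserves $\Delta$: the map $F\mapsto M_xFM_y^{-1}$ permutes the admissible filters, and both terms of $\Delta$ change by the same constant.

### 3.2 A threshold for models of finite order

Define the *order* of the pair as the smaller of the degrees of $V_x$ and $V_y$. It is at most $pq$ for a VAR($p$) model and at most $m$ for a state-space model with $m$ states.

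**Proposition 1.** *Suppose that the order is at most $k$ and*
$$
\gamma<\sin\frac{\pi}{4k+2}.
$$
*Then $G_{xx}$ is stably invertible, and at every frequency*
$$
2q\ln\cos\big((2k+1)\alpha\big)\le \mathrm f^{\rm Ent}_{\mathbf y\to\mathbf x}(\theta)-\mathrm f_{\mathbf x,\mathbf y}(\theta)\le0 . \tag{5}
$$

*Proof.* The hypothesis says that $(2k+1)\alpha<\pi/2$. Fix $\lambda\in\overline{\mathbb D}$ and unit vectors $v\in\mathcal R(\lambda)$ and $w\in\mathcal N(0)$. Let $\Pi_{\mathcal R}$ and $\Pi_{\mathcal N}$ be the orthogonal projections onto $\mathcal R$ and $\mathcal N$. By (4), both $|\Pi_{\mathcal R}(0)w|$ and $|\Pi_{\mathcal N}(\lambda)v|$ are at most $\sin\alpha$.

If $V_x$ has degree at most $k$, Proposition 7 in Appendix A gives $|\Pi_{\mathcal R}(\lambda)w|\le\sin((2k+1)\alpha)$. If $V_y$ has degree at most $k$, it gives the same bound for $|\Pi_{\mathcal N}(0)v|$. In either case $|\langle v,w\rangle|\le\sin((2k+1)\alpha)$.

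Since $w$ is an arbitrary unit vector in $0\oplus\mathbb C^{n_y}$, the first block of $v$ has norm at least $\cos((2k+1)\alpha)$. Thus
$$
\cos^2\big((2k+1)\alpha\big)\,V_x^*V_x\le a^*a\le V_x^*V_x\qquad\text{on }\overline{\mathbb D},
$$
and $a$ is stably invertible. The difference $V_x^*V_x-a^*a=V_{yx}^*V_{yx}$ has rank at most $q$. Hence at most $q$ eigenvalues of $(V_x^*V_x)^{-1}a^*a$ differ from one, and taking determinants proves (5). ∎

Inequality (5) limits the negative values of $\mathrm f^{\rm Ent}$ observed in [4]. The proposition also has an interpretation in terms of lesions. In a stable network $\mathbf u_{t+1}=A\mathbf u_t+\boldsymbol\epsilon_t$, deleting a node whose peak coherence with the rest is below $1/2$ leaves a stable network.

### 3.3 Unstable zeros in models of arbitrary order

Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus. Define $r=r(\gamma)\in(0,1)$ by
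$$
\frac\pi2\,\frac{K(\sqrt{1-r^2})}{K(r)}=\mu=\operatorname{artanh}\gamma . \tag{6}
$$
The left side is strictly decreasing in $r$ and is the modulus of the Grötzsch ring. That is, $\mathbb D\setminus[0,r]$ is conformally equivalent to the annulus $1<|\omega|<e^\mu$ [12]. Jacobi's product formula [12] gives
$$
\ln\frac1r=8\sum_{j\ge1}\operatorname{artanh}e^{-(2j-1)\pi^2/(2\mu)} . \tag{7}
$$
In particular, $\ln(1/r)\sim8e^{-\pi^2/(2\gamma)}$ as $\gamma\to0$.

Consider the ellipse
$$
\mathcal E=\{s\in\mathbb C:\ |s|+|1-s|<\sqrt\kappa\}.
$$
Let $\varphi:\mathcal E\to\mathbb D$ be the conformal map with $\varphi(0)=0$ and $\varphi'(0)>0$. Both $\varphi$ and its inverse extend analytically across the boundary. By symmetry, $\varphi$ maps $[0,1]$ onto $[0,\varphi(1)]$. The map $\omega\mapsto\frac12+\frac14(\omega+\omega^{-1})$ takes the annulus $1<|\omega|<e^\mu$ conformally onto $\mathcal E\setminus[0,1]$. Comparison with (6) shows that $\varphi(1)=r$.

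**Proposition 2.** *For models of any order and dimension,*
$$
|\lambda_j|\ge r(\gamma)\ \text{ for every }j,\qquad \eta\le q\ln\frac1{r(\gamma)} .
$$

*Proof.* First, the numerical range of $P(\zeta)$ lies in $\overline{\mathcal E}$. To verify this classical property of projections, take a unit vector $w$ and write
$$
Pw=sw+w',\qquad (I-P)w=(1-s)w-w',\qquad w'\perp w .
$$
If $w'=0$, then $s\in\{0,1\}$. Otherwise, the Gram determinant of these two vectors is $|w'|^2$. By (4) and the Cauchy–Schwarz inequality,
$$
|w'|\sec\alpha\ge\sqrt{|s|^2+|w'|^2}\sqrt{|w'|^2+|1-s|^2}\ge|w'|\,(|s|+|1-s|).
$$
Hence $s\in\overline{\mathcal E}$.

Now choose a unit vector $w\in\mathcal R(\lambda_j)\cap\mathcal N(0)$. The function $\varphi(\langle P(\zeta)w,w\rangle)$ is bounded by one, vanishes at $0$ and equals $r$ at $\lambda_j$. The Schwarz lemma gives $|\lambda_j|\ge r$.

For the second bound, let $Z=aW_{xx}$ be the upper left block of $P$. Its eigenvalues lie in $\overline{\mathcal E}$, and $Z(0)=I$. By the holomorphic functional calculus, $\det\varphi(Z(\zeta))$ is analytic, bounded by one, and equal to $r^{n_x}$ at the origin. It is divisible by $\det a$ because $\varphi(0)=0$. Jensen's formula gives $r^{n_x}\le e^{-\eta}$.

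The same argument applies to the lower right block $V_{yy}W_{yy}$ of $I-P$, since $\mathcal E=1-\mathcal E$ and $\det W_{yy}=\det a/\det V$. It gives $r^{n_y}\le e^{-\eta}$. ∎

### 3.4 The causality missed by stable filters

A positive definite real-analytic PSD has a stably invertible spectral factor. By separate filtering, it may therefore be assumed that $S_x=I$ and $S_y=I$. Then $V_x=PW_x^*$ and $V_y=(I-P)W_y^*$ on $\mathbb T$, so $\|a\|$ and $\|b\|$ are at most $\sqrt\kappa$.

For an $n_x\times n_x$ function $c\in H^2$, define
$$
Q(c)=\min_{d\in\zeta H^2}\|cW_x-dW_y\|_2^2=\|c\|_2^2-\|[cS_{xy}]_+\|_2^2 . \tag{8}
$$
Then $\sqrt Q$ is a norm and $\kappa^{-1}\|c\|_2^2\le Q(c)\le\|c\|_2^2$. Let $\mathcal Z$ be the set of $c\in H^2$ with real coefficients and $\det c\ne0$ on $\mathbb D$.

Take a stably invertible $c$ and a stable $d$ with $d(0)=0$. With $F=c^{-1}d$ and $R=cW_x-dW_y$,
$$
\int\ln\det S_{\mathbf x-F(L)\mathbf y}-\ln\det\Omega_{xx}=\int\ln\det RR^*-2\ln\left|\frac{\det c(0)}{\det a(0)}\right| . \tag{9}
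$$
By concavity, the integral on the right is at most $n_x\ln(\|R\|_2^2/n_x)$. The minimizing $d$ in (8) can be approximated by real polynomials, and any $c\in\mathcal Z$ by $c(\rho\zeta)$ with $\rho\uparrow1$. Hence
$$
\Delta\le n_x\ln\frac{Q(c)}{n_x}-2\ln\left|\frac{\det c(0)}{\det a(0)}\right|\qquad(c\in\mathcal Z). \tag{10}
$$

For $n_x=1$ this bound is exact after minimization. Indeed, given $F$, let $c$ be the whitening filter of the residual and put $d=cF$. Then $|R|=1$ in (9) and $Q(c)\le1$. By homogeneity,
$$
e^{\Delta}=\inf\{Q(c):\ c\in\mathcal Z,\ c(0)=a(0)\}\qquad(n_x=1). \tag{11}
$$
By (1), $R=[1,0]+(c-a)W_x-(d-b)W_y$. Since constants are orthogonal to $\zeta H^2$,
$$
Q(c)=1+Q(c-a)\qquad(n_x=1,\ c\in H^2,\ c(0)=a(0)). \tag{12}
$$

**Proposition 3.** *For models of any order and dimension,*
$$
\Delta\le2(\kappa-1)\,\eta\le\frac{2q\gamma^2}{1-\gamma^2}\,\ln\frac1{r(\gamma)} . \tag{13}
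$$

*Proof.* Take the inner–outer factorization $a=\Theta a_o$, normalized so that $\Theta_0=\Theta(0)$ is positive definite. Here $\Theta$ is rational and unitary on $\mathbb T$, and $\det\Theta_0=e^{-\eta}$. By uniqueness, both factors have real coefficients, so $a_o\in\mathcal Z$.

Put $d=[\Theta^*b]_+$ and $g=\Theta^*b-d$. By (1),
$$
\Theta\,(a_oW_x-dW_y)=[I,\ 0]+\Theta gW_y .
$$
The two terms on the right are orthogonal, because $\Theta g=b-\Theta d\in\zeta H^2$. Hence $Q(a_o)\le n_x+\|g\|_2^2$.

Since $\Theta_0b\in\zeta H^2$, the function $g$ is also the projection of $(\Theta-\Theta_0)^*b$ onto $(\zeta H^2)^\perp$. Therefore
$$
\|g\|_2^2\le\kappa\|\Theta-\Theta_0\|_2^2=\kappa\operatorname{tr}(I-\Theta_0^2)\le-\kappa\ln\det\Theta_0^2=2\kappa\eta .
$$
Now (10) with $c=a_o$ gives $\Delta\le\|g\|_2^2-2\eta\le2(\kappa-1)\eta$. Proposition 2 completes the proof. ∎

### 3.5 Consequences for ME-based cGCM

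Consider a model of the same type for $(\mathbf x;\mathbf y;\mathbf z)$. The standard measure in [4] is
$$
\mathcal F^{\rm Std}_{\mathbf y\to\mathbf x|\mathbf z}=\mathcal F_{(\mathbf y;\mathbf z)\to\mathbf x}-\mathcal F_{\mathbf z\to\mathbf x}.
$$
The joint measure $\mathcal F^{\rm JEnt}_{\mathbf y\to\mathbf x|\mathbf z}$ first removes the past of $\mathbf z$ from $(\mathbf x;\mathbf y)$ by an ME filter, and then applies an ME filter to the two components of the residual. Let $\gamma_1$ bound the coherence between $\mathbf x$ and $(\mathbf y;\mathbf z)$, and let $\gamma_2$ bound that between $(\mathbf x;\mathbf y)$ and $\mathbf z$.

**Proposition 4.**

*(a) Suppose the model has $m$ states. If $\gamma_1<\sin\frac\pi{4m+2}$, both filters in $\mathcal F^{\rm Std}$ are stable. If $\gamma_2$ satisfies the same inequality, so are both filters in $\mathcal F^{\rm JEnt}$.*

*(b) For any model, restricting the two entropy minimizations in $\mathcal F^{\rm Std}$ to stable filters changes its value by at most $\frac{2n_x\gamma_1^2}{1-\gamma_1^2}\ln\frac1{r(\gamma_1)}$.*

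*Proof.* The coherence between $\mathbf x$ and $\mathbf z$ is at most $\gamma_1$. If the full model has $m$ states, the subprocess $(\mathbf x;\mathbf z)$ has an innovation model with at most $m$ states [13]. Proposition 1 thus applies to both filters in $\mathcal F^{\rm Std}$.

The first filter in $\mathcal F^{\rm JEnt}$ inverts the $(\mathbf x;\mathbf y)$ block of $G$. This block is then the VAR filter of the residual, so the second filter inverts $G_{xx}$. Proposition 1 covers both inversions, which proves (a).

In (b), the change is a difference of two nonnegative gaps, each bounded by Proposition 3. ∎

## 4 Extremal models

Every stably invertible $\tilde V$ defines a model with $G=\tilde V(0)^{-1}\tilde V$ and $S^{-1}=\tilde V^*\tilde V$. The matrix $V$ is obtained from $\tilde V$ by a constant orthogonal left factor. In the bivariate case,
$$
1-\gamma(\theta)^2=\frac{|\det V|^2}{|V_x|^2|V_y|^2}. \tag{14}
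$$
For $0<\beta<1$, write $\Theta_\beta(\zeta)=(\beta-\zeta)/(1-\beta\zeta)$.

### 4.1 Models with separated time scales

Fix $k\ge1$ and $\alpha\in(0,\pi/2)$. Let $e_j=(\cos j\alpha,\ \sin j\alpha)^T$, and let $J$ be the rotation by $\pi/2$. For small $\varepsilon>0$ and $1\le j\le2k$, put
$$
\psi_j=\frac{\varepsilon^j}{\tau+\varepsilon^j},\qquad \tau=\frac{1-\zeta}{1+\zeta}.
$$
Define $\tilde V=[v,\ Jw]$, where
$$
v=e_1+\sum_{j\text{ even}}\psi_j\,(e_{j+1}-e_{j-1}),\qquad w=e_0+\sum_{j\text{ odd}}\psi_j\,(e_{j+1}-e_{j-1}).
$$
Each column is stable with degree at most $k$, and $\det\tilde V=v^Tw$. As the frequency decreases, the two columns take turns rotating by $2\alpha$.

### 4.2 White processes with constant coherence

Fix $\gamma$ and let $s=1-\varphi^{-1}$. This function maps $\mathbb D$ conformally onto $\mathcal E$, with $s(0)=1$ and $s(r)=0$. The functions $s/\Theta_r$ and $(1-s)/\zeta$ are stably invertible and positive at the origin. Let $g_1$ and $g_2$ be their respective stable square roots, and define
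$$
V=\kappa^{1/4}\begin{bmatrix}\Theta_rg_1&-\zeta g_2\\ g_2&g_1\end{bmatrix}.
$$
Then $\det V=\sqrt\kappa$. On $\mathbb T$ one has $|g_1|^2+|g_2|^2=|s|+|1-s|=\sqrt\kappa$, so $|V_x|^2=|V_y|^2=\kappa$. Consequently $S_x=S_y=1$, and (14) gives $\gamma(\theta)=\gamma$ at every frequency.

### 4.3 White processes with an all-pass cross-spectrum

Fix $\gamma$ and $\beta\in(0,1)$, and let
$$
S_x=S_y=1,\qquad S_{xy}=\gamma\,\zeta\,\overline{\Theta_\beta}\quad\text{on }\mathbb T .
$$
This PSD is rational and positive definite, with constant coherence $\gamma$. The projection of $c\in H^2$ onto $\Theta_\beta H^2$ has squared norm $\|c\|_2^2-(1-\beta^2)|c(\beta)|^2$. Thus (8) becomes
$$
Q(c)=\kappa^{-1}\|c\|_2^2+\gamma^2(1-\beta^2)|c(\beta)|^2 . \tag{15}
$$

## 5 Results

### 5.1 On the sharpness of the stability bounds

**Proposition 5.**

*(a) For all $p,q\ge1$ and $\gamma>\sin\frac\pi{4pq+2}$, there is a stable VAR($p$) model with $n_x=n_y=q$ and peak coherence below $\gamma$ for which $\det G_{xx}$ has a zero in $(0,1)$.*

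*(b) For $0<\alpha<\frac\pi{4p+2}$, there are bivariate VAR($p$) models whose peak coherence tends to $\sin\alpha$ and which attain the lower bound in (5), with $k=p$, in the limit.*

*(c) For every $\gamma$ and $q$, both bounds in Proposition 2 are attained.*

*Proof.* Consider the model of Section 4.1 with $k=pq$. On $\overline{\mathbb D}$ one has $\operatorname{Re}\tau\ge0$, so
$$
|2\psi_j-1|\le1,\qquad|\psi_j|\le\varepsilon^j/|\tau|,\qquad|1-\psi_j|\le|\tau|/\varepsilon^j .
$$
Given $\zeta$, choose $j\in\{1,\dots,2k\}$ closest to $\ln|\tau|/\ln\varepsilon$. Then $\psi_i$ is within $\sqrt\varepsilon$ of $1$ for $i<j$, and within $\sqrt\varepsilon$ of $0$ for $i>j$. Up to a uniform error $O(\sqrt\varepsilon)$, one of the vectors $v,w$ therefore equals $e_j$, and the other equals
$$
(1-\psi_j)e_{j-1}+\psi_je_{j+1}=\cos\alpha\;e_j+(2\psi_j-1)\sin\alpha\;Je_j .
$$
Hence $\det\tilde V=\cos\alpha+O(\sqrt\varepsilon)$ and $|v||w|\le1+O(\sqrt\varepsilon)$ on $\overline{\mathbb D}$. For small $\varepsilon$, the matrix $\tilde V$ is stably invertible, and by (14) its peak coherence is at most $\sin\alpha+o(1)$.

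At $\zeta=1$ one has $v=e_{2k+1}$ and $w=e_{2k}$. There $|V_x|=1$ and the coherence is exactly $\sin\alpha$. Since $a=w(0)^Tv/|w(0)|$,
$$
a(0)\to\cos\alpha,\qquad a(1)\to\cos\big((2k+1)\alpha\big)\qquad(\varepsilon\to0).
$$

For $q=1$, multiplying each column by its denominator is a separate filtering and gives a VAR($p$) model. The limit of $a(1)$ proves (b), at frequency $\theta=0$. If $\alpha$ is slightly larger than $\pi/(4k+2)$, then $a$ changes sign on $(0,1)$, which proves (a) for $q=1$. For $q>1$, append $q-1$ independent white components to each series and apply Appendix B.

For (c), the block $G_{xx}$ in Section 4.2 has the single zero $r$ in $\mathbb D$. Take $q$ independent copies of that model. ∎

### 5.2 On the largest causality gap

Let $\Delta_{\max}(\gamma)$ be the supremum of $\Delta$ over all models with $n_x=1$ and peak coherence at most $\gamma$.

**Proposition 6.** *For every $\gamma\in(0,1)$,*
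$$
\frac{\gamma^2(1-r^2)}{49}\le\Delta_{\max}(\gamma)\le\frac{\gamma^2}{1-\gamma^2}\ln\frac1{r^2}. \tag{16}
$$
*In particular, as $\gamma\to0$, the ratio of $\Delta_{\max}(\gamma)$ to $\gamma^2e^{-\pi^2/(2\gamma)}$ stays between two positive constants. As $\gamma\to1$,*
$$
\Delta_{\max}(\gamma)=\ln\kappa-2\ln\ln\kappa-2+o(1). \tag{17}
$$
*Both lower bounds are realized by bivariate models.*

*Proof.* The upper bound in (16) is Proposition 3.

*Lower bound in (16).* Use the model of Section 4.2. On $\mathbb T$ one has $|g_1|^2=|s|\ge(\sqrt\kappa-1)/2$. By the minimum principle, this lower bound for $|g_1|^2$ also holds in $\mathbb D$. On the circle $|\Theta_r(\zeta)|=1/2$ it follows that
$$
|a|^2\ge\frac{\kappa-\sqrt\kappa}{8},\qquad 1-|\zeta|^2=\frac{(1-r^2)(1-|\Theta_r|^2)}{|1-r\Theta_r|^2}\ge\frac{1-r^2}{3}.
$$
The function $a$ has a zero inside this circle, whereas any $c\in\mathcal Z$ has none. By Rouché's theorem, $|c-a|\ge|a|$ at some point of the circle. The estimate $\|f\|_2^2\ge(1-|\zeta|^2)|f(\zeta)|^2$ for $f\in H^2$ then gives
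$$
Q(c-a)\ge\frac{\|c-a\|_2^2}{\kappa}\ge\frac{(1-\kappa^{-1/2})(1-r^2)}{24}\ge\frac{\gamma^2(1-r^2)}{48}.
$$
The lower bound follows from (11), (12) and the inequality $\ln(1+x)\ge x/(1+x)$. The statement for $\gamma\to0$ follows from (7).

*Upper bound in (17).* Use the normalization of Section 3.4 and write $a=\Theta a_o$. Put $\beta=\Theta(0)$ and $\ell=\ln\kappa$. If $\beta=1$, then $\Delta=0$ by (13). Otherwise, let
$$
t=\frac\ell2-\ln\ell,\qquad \chi(\zeta)=\exp\Big(-t\,\frac{1-\zeta}{1+\zeta}\Big)=e^{-t}+\zeta\chi_1(\zeta).
$$
Since $|\chi|\le1$ on $\mathbb D$, the maximum principle gives $|\chi_1|\le2$. The function
$$
c=\chi(\Theta)\,a_o=e^{-t}a_o+\chi_1(\Theta)\,a
$$
belongs to $\mathcal Z$, and $c(0)/a(0)=\chi(\beta)/\beta$.

Choosing $d=\chi_1(\Theta)b$ in (8) shows that $Q(\chi_1(\Theta)a)\le4$. Also $Q(a_o)\le\|a\|_2^2\le\kappa$. Thus $\sqrt{Q(c)}\le e^{-t}\sqrt\kappa+2$, and (10) gives
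$$
e^{\Delta/2}\le(\sqrt\kappa+2e^t)\,\beta e^{-2tx},\qquad x=\frac\beta{1+\beta}\le\frac12 .
$$
Use $\beta\le x+2x^2$ and maximize each term over $x$. Uniformly over all models,
$$
e^{\Delta/2}\le\sqrt\kappa\Big(1+\frac2\ell\Big)\Big(\frac1{2et}+\frac2{e^2t^2}\Big)=(1+o(1))\frac{\sqrt\kappa}{e\ell}.
$$

*Lower bound in (17).* Use the model of Section 4.3 with $\beta=1/\ell$. By (11),
$$
e^\Delta=a(0)^2\inf\{Q(c):\ c\in\mathcal Z,\ c(0)=1\}.
$$
Applying (12) and (15) to $c=a(0)\Theta_\beta/\beta$ gives $a(0)^2\ge\kappa\beta^2$. It remains to show that the infimum is at least $e^{-2}-o(1)$.

By dilation, it suffices to consider stably invertible $c$ with $c(0)=1$. Let $p_\beta$ be the Poisson kernel at $\beta$, and put $C=(1+\beta)/(1-\beta)$. Since $1/C\le p_\beta\le C$, the function $\nu=(C-p_\beta)/(C-1)$ is a probability density bounded by $2$. The harmonicity of $\ln|c|$ and Jensen's inequality give
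$$
-\frac{\ln|c(\beta)|^2}{C-1}=\int\nu\ln|c|^2\le\ln\big(2\|c\|_2^2\big).
$$
If $\|c\|_2^2\ge\kappa$, then $Q(c)\ge1$ by (15). Otherwise,
$$
Q(c)\ge\gamma^2(1-\beta^2)(2\kappa)^{-2\beta/(1-\beta)}=e^{-2}+o(1).
$$
Thus $e^\Delta\ge(1-o(1))\,\kappa/(e\ell)^2$, which proves (17). ∎

In the last family, the GCM tends to infinity while stable filters recover at most $2+o(1)$ of it. The loss conjectured in [4] can therefore account for almost all of the Granger causality.

### 5.3 Comparison with the information bounds

The table evaluates (2), (7) and (13) for $q=1$, rounded to two significant digits.

| $\gamma$ | Bound (2) on $\eta$ | Exact maximum of $\eta$ | Bound (2) on $\Delta$ | Bound (13) on $\Delta$ |
|---|---|---|---|---|
| 0.2 | 0.020 | $2.1\times10^{-10}$ | 0.041 | $1.8\times10^{-11}$ |
| 0.3 | 0.047 | $9.5\times10^{-7}$ | 0.094 | $1.9\times10^{-7}$ |
| 0.5 | 0.14 | $1.0\times10^{-3}$ | 0.29 | $6.7\times10^{-4}$ |
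| 0.7 | 0.34 | 0.027 | 0.67 | 0.052 |
| 0.8 | 0.51 | 0.090 | 1.0 | 0.32 |

## 6 Discussion

The stability of the ME filter and the accuracy of the ME interpretation of GCM behave differently. Stability can be lost at arbitrarily weak coherence, although this requires an order of at least $\frac{\pi}{4\alpha}-\frac12$. The interpretation nevertheless remains accurate to every algebraic order in $\gamma$, uniformly in the model order. No power-series expansion in the coherence can reveal the gap.

Some limitations should be noted.

The bounds concern population spectra, or the exact spectra of fitted models, and estimation error is not considered. Coherence above the threshold does not imply instability. For example, the innovations simulated in [4] have correlation $1/2$. By (3) at $\zeta=0$, the peak coherence between a node and the remaining nodes is then at least $1/2$, so Proposition 1 is inconclusive for that partition. Propositions 2 and 3 still apply.

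Proposition 4 does not cover the separate-entropy measure $\mathcal F^{\rm SEnt}$ of [4]. Its last step depends on the coherence between two ME residuals. Propositions 1–3 apply to that pair, but its coherence has not been bounded here in terms of the original spectra.

The sharpness of the gap bound is established for scalar targets only, and the leading constant as $\gamma\to0$ is not determined.

## 7 Conclusions

Peak coherence controls the stable-invertibility assumption of ME causal inference. The exact threshold for VAR($p$) models is $\sin\frac\pi{4pq+2}$, and the largest instability rate at arbitrary order is $q\ln(1/r(\gamma))$. For scalar targets, the causality missed by stable filters has worst-case order $\gamma^2e^{-\pi^2/(2\gamma)}$ at weak coherence, and can be nearly the whole GCM at strong coherence. Extensions to $\mathcal F^{\rm SEnt}$ and to estimated spectra remain open.

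## Appendix A: Rotation of subspaces of finite degree

**Proposition 7.** *Let $N$ be $V_x$ or $V_y$, and suppose that its degree is at most $k$. Let $\Pi(\zeta)$ be the orthogonal projection onto $\operatorname{ran}N(\zeta)$. For every $\lambda\in\overline{\mathbb D}$ and every unit vector $w$,*
$$
\big|\arcsin|\Pi(\lambda)w|-\arcsin|\Pi(0)w|\big|\le2k\alpha .
$$

*Proof.* Take $N=V_x$; for $V_y$, exchange $P$ and $I-P$. Evaluate $N$, $P$ and $\Pi$ at $\lambda e^{t+i\theta}$ with $t\le0$, and regard them as multiplication operators on vector-valued $L^2(\mathbb T)$. A dot denotes $\partial_t$ and a prime denotes $\partial_\theta$. Let $E_+$ and $E_-$ be the projections onto $H^2$ and its orthogonal complement.

*Step 1: at most $k$ angles, each at most $\alpha$.* Consider $T_t=E_+\Pi|_{H^2}$, which satisfies $0\le T_t\le I$. Its eigenspaces for $0$ and $1$ consist of the $f\in H^2$ with $\Pi f=0$ and $\Pi f=f$, respectively. Let $\mathcal K$ be the orthogonal complement of these two spaces in $H^2$.

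Every $f\in\mathcal K$ is orthogonal to $NH^2$, so $E_+N^*f=0$. If also $E_-N^*f=0$, then $\Pi f=0$ and hence $f=0$. The Hankel operator $E_-N^*|_{H^2}$ has rank at most $k$, since rescaling the variable does not increase the degree. Thus $\dim\mathcal K\le k$.

Choose an orthonormal basis $f_j$ of $\mathcal K$ with $T_tf_j=\sin^2\vartheta_j\,f_j$ and $0<\vartheta_j<\pi/2$. The function $Pf_j$ lies in the eigenspace for $1$, so it is orthogonal to $f_j$. By (3),
$$
1=\langle(I-P)f_j,f_j\rangle\le\|(I-P)(I-\Pi)f_j\|_2\le\sec\alpha\cos\vartheta_j .
$$
Hence $\vartheta_j\le\alpha$, and $\Phi(t)=\sum_j\vartheta_j$ lies in $[0,k\alpha]$.

The function $\Phi$ is continuous. Indeed, $\Phi(t)=\operatorname{tr}\omega(T_t)$, where $\omega$ is continuous, equals $\arcsin\sqrt x$ on $[0,\gamma^2]$ and vanishes at $1$. The operators $\omega(T_t)$ are norm-continuous in $t$ and have rank at most $k$.

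*Step 2: growth of the angles.* Put $\sigma_j=\sin\vartheta_j\cos\vartheta_j$. Then
$$
\Pi f_j=\sin^2\vartheta_j\,f_j+\sigma_jg_j,\qquad (I-\Pi)f_j=\cos^2\vartheta_j\,f_j-\sigma_jg_j,
$$
where $g_j\perp H^2$ is a unit vector. Since $\sigma_jg_j=E_-\Pi f_j$ and $\sigma_jf_j=E_+\Pi g_j$, and $\Pi$ is real-analytic, the Fourier coefficients of $f_j$ and $g_j$ decay exponentially.

Differentiating $(I-\Pi)N=0$ and using $\dot N=-iN'$ gives $\dot\Pi\Pi=-i\Pi'\Pi$. With $D=\frac12-i\partial_\theta$, this reads $\dot\Pi\Pi=(I-\Pi)D\Pi$. As $\dot\Pi=\dot\Pi\Pi+(\dot\Pi\Pi)^*$, it follows that
$$
\langle\dot T_tf_j,f_j\rangle=2\operatorname{Re}\langle D\Pi f_j,(I-\Pi)f_j\rangle=2\sigma_j^2m_j,
$$
where
$$
m_j=\sum_{l\ge0}\big(l+\tfrac12\big)\big(\phi_{j,l}^2+\chi_{j,l}^2\big),\qquad \phi_{j,l}=|\hat f_j(l)|,\quad \chi_{j,l}=|\hat g_j(-l-1)|.
$$

For an analytic self-adjoint family, an isolated eigenvalue of finite multiplicity splits into analytic branches. The sum of their derivatives is the trace of the derivative of the operator on the eigenspace [14]. Along these branches $\frac d{dt}\sin^2\vartheta_j=2\sigma_j\dot\vartheta_j$, and any further eigenvalues contribute nonnegative terms to $\Phi$. The lower right Dini derivative therefore satisfies
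$$
\partial_+\Phi\ge\sum_j\sigma_jm_j . \tag{18}
$$

*Step 3: speed of the subspace.* The operator $E_-\Pi|_{H^2}$ vanishes on the complement of $\mathcal K$, so it equals $\sum_j\sigma_j\langle\cdot,f_j\rangle g_j$. Consequently,
$$
\hat\Pi(-l-l'-1)=\sum_j\sigma_j\,\hat g_j(-l'-1)\hat f_j(l)^*\qquad(l,l'\ge0).
$$
Use the index pair $(l,l)$ for $\hat\Pi(-2l-1)$, and average the pairs $(l,l+1)$ and $(l+1,l)$ for $\hat\Pi(-2l-2)$. With $\|\cdot\|_*$ denoting the trace norm,
$$
\sum_{n\ge1}n\|\hat\Pi(-n)\|_*\le\sum_j\sigma_j\sum_{l\ge0}\Big[(2l+1)\phi_{j,l}\chi_{j,l}+(l+1)\big(\phi_{j,l}\chi_{j,l+1}+\phi_{j,l+1}\chi_{j,l}\big)\Big].
$$
By the inequality $2xy\le x^2+y^2$, the right side is at most $2\sum_j\sigma_jm_j$.

Both $\dot\Pi$ and $\Pi'$ are Hermitian and off-diagonal with respect to $\Pi$, and their off-diagonal blocks differ by factors $\mp i$. They thus have the same norm, and their nonzero eigenvalues come in pairs of opposite sign. Since $\hat\Pi(n)=\hat\Pi(-n)^*$, inequality (18) gives, at every $\theta$,
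$$
\|\dot\Pi\|\le\tfrac12\|\Pi'\|_*\le\sum_{n\ge1}n\|\hat\Pi(-n)\|_*\le2\,\partial_+\Phi .
$$
Set $\theta=0$. By the continuity of $\Phi$,
$$
\int_{-\infty}^0\|\dot\Pi\|\,dt\le2\Phi(0)\le2k\alpha .
$$

Finally, $\big|\frac d{dt}|\Pi w|^2\big|\le2\|\dot\Pi\|\,|\Pi w|\,|(I-\Pi)w|$. So $\arcsin|\Pi w|$ changes at a rate at most $\|\dot\Pi\|$ whenever it lies strictly between $0$ and $\pi/2$. Integration proves the proposition. ∎

## Appendix B: From state-space representations to VAR($p$) models

Let $n_x=n_y=q$, and suppose that both block columns of $G$ have degree at most $k=pq$. Write one of them as $G_0+\zeta C(I-\zeta A)^{-1}B$, where $A\in\mathbb R^{k\times k}$ has spectral radius below one and $B\in\mathbb R^{k\times q}$.

The determinant of $[B,AB,\dots,A^{p-1}B]$ is a polynomial in $(A,B)$. It is not identically zero, as is seen by taking $A$ to be the block shift and $B$ the first block of the identity. An arbitrarily small perturbation therefore makes this matrix invertible.

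Define $M(\zeta)=I+M_1\zeta+\dots+M_p\zeta^p$ by
$$
A^pB+A^{p-1}BM_1+\dots+BM_p=0 .
$$
Then $(I-\zeta A)^{-1}BM(\zeta)$ is a polynomial with no power above $p-1$. Hence the block column multiplied by $M$ is a polynomial with no power above $p$. In the basis $[B,\dots,A^{p-1}B]$, the matrix $A$ has block companion form, so $\det M(\zeta)=\det(I-\zeta A)$. Thus $M$ is stably invertible.

Treating both block columns in this way produces a VAR($p$) model by a small perturbation followed by separate filtering. A sufficiently small perturbation preserves the stable invertibility of $G$, a strict bound on the peak coherence, and a sign change of $\det G_{xx}$ on $[0,1]$. This completes the proof of Proposition 5(a).
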